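\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Mf}{\mathcal{M}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Convergence Proof for the\\ Riemannian Stochastic Hybrid Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang's Riemannian stochastic hybrid gradient (R-SHG) algorithm mixes the R-SGD, R-SVRG and R-SRG directions into a biased gradient estimator. Its global convergence theorem says that, with decaying step sizes, the gradient tends to zero in mean square, and also almost surely if the objective is nonnegative. We obtain both limits from one telescoping inequality for the fourth power of the gradient norm. The argument uses no martingale convergence theorem, no second-order expansion of the gradient norm and no analysis of level crossings. It needs one derivative fewer and no sign condition, and its conclusion is stronger. We also give short proofs of the explicit bounds for fixed and decaying step sizes, and determine when the rate claimed for the latter is valid.
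\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_n$ be real functions on a smooth Riemannian manifold $\Mf$. This paper concerns the finite-sum problem
\[
\min_{\omega\in\Mf} f(\omega):=\frac1n\sum_{i=1}^n f_i(\omega). \tag{P}
\]

When $n$ is large, one replaces $\grad f$ by a sampled estimate. Bonnabel \cite{Bon} analyzed the plain estimate (R-SGD). R-SVRG \cite{ZRS,SKM} corrects it with a full gradient computed once per epoch, and R-SRG \cite{KSM} corrects it recursively, at the cost of a bias. Han and Gao \cite{HG} mixed the plain and recursive estimates, following the Euclidean method of \cite{CO}. Yang \cite{Yang} mixed all three. The main result there, \cite[Theorem 1]{Yang}, is mean-square convergence of the gradient to zero, and \cite[Theorem 2]{Yang} is its almost sure counterpart.

Write $u_k$ for the squared gradient norm at the $k$th iterate and $\alpha_k$ for the step size. The usual descent estimate gives $\sum\alpha_k\E u_k<\infty$, and the remaining task is to pass from $\liminf u_k=0$ to $\lim u_k=0$. There are two standard methods. The first, used in \cite{Bon,SKM,Yang}, expands $u_{k+1}$ to second order and invokes the Robbins--Siegmund theorem or Fisk's quasi-martingale theorem. The second studies the intervals on which the gradient norm crosses between two levels \cite{BT,LM}; see \cite{Wu} for a recent Riemannian version. The shortest existing route that we know is to quote a lemma on sequences of Alber, Iusem and Solodov \cite[Proposition 2]{AIS} (see also \cite[Lemma A.5]{Mai} and \cite{Ora}), once along each path and once for the expectations.

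We replace this stage, including the proof of that lemma, by summing
\[
u_k^2-u_{k+1}^2\le 2u_k(u_k-u_{k+1})\le 2B\alpha_ku_k ,
\]
where $B$ is a constant. This is a discrete, one-sided form of a known device: versions of Barb\u{a}lat's lemma are proved by differentiating a power of the function \cite{Tao,FW}. Our \textbf{contributions} are the following.

1) Theorem \ref{main} contains Theorems 1 and 2 of \cite{Yang}, under weaker hypotheses, and controls the supremum of the gradient over all later iterates. Its complete proof consists of Lemma \ref{dir} and the argument in Section \ref{reduced}.

2) The same argument shows that the gradient tends to zero without the adaptive rule of \cite{Yang}, which requires a full gradient at every step (Theorem \ref{noclip}).

3) Theorems \ref{fixed} and \ref{rate} and their consequences recover the explicit bounds of \cite[Theorems 3--7]{Yang} with equal or smaller constants. The order $\bigO(S^{-2(Q-P)})$ asserted in \cite[Theorem 5]{Yang} is proved for $2Q-P\le1$ and disproved for $2Q-P>1$.

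Section 2 fixes the setting. Section 3 treats adaptive parameters and Section 4 treats time-varying parameters. Section 5 concludes, and the appendix contains the counterexample.

\section{Preliminaries and Assumption}

\subsection{Preliminaries}

A \emph{retraction} is a smooth map $R:T\Mf\to\Mf$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$. A \emph{vector transport} is a family of linear maps $\T_\xi:T_x\Mf\to T_{R_x(\xi)}\Mf$, smooth in $(x,\xi)$, with $\T_0=\mathrm{id}$. For $y=R_x(\xi)$ we write $\T_x^y=\T_\xi$. Here $\xi$ is the step taken if $x,y$ are consecutive iterates, and $\xi=R_x^{-1}(y)$ otherwise. Parallel transport is denoted by $\Gamma_x^y$.

The batches $I_t^s\subset\{1,\dots,n\}$ are independent uniform subsets of a fixed size, and $f_I=|I|^{-1}\sum_{i\in I}f_i$. The $\sigma$-algebra $\F_t^s$ is generated by the batches drawn before step $t$ of epoch $s$. The sampling error
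\[
\delta_t^s(x)=\grad f_{I_t^s}(x)-\grad f(x)
\]
satisfies $\E[\delta_t^s(x)\mid\F_t^s]=0$ for every $\F_t^s$-measurable point $x$.

\subsection{Assumption}

We keep the assumptions of \cite{Yang} and their numbering, except that 1.b is weakened.

\medskip\noindent\textbf{Assumption 1.a} Each $f_i$ is $C^1$.

\medskip\noindent\textbf{Assumption 1.b} Each $f_i$ is $C^1$ and $f$ is $C^2$. (In \cite{Yang} they are $C^2$ and $C^3$.)

\medskip\noindent\textbf{Assumption 2} The iterates, and the retraction curves joining consecutive ones, lie in a compact neighbourhood $\Omega$ of a minimizer $\omega^*$ of (P). For each $x\in\Omega$, $R_x$ maps the ball of radius $\rho$ in $T_x\Mf$ diffeomorphically onto a set containing $\Omega$.

\medskip\noindent\textbf{Assumption 3} $\sum_{s,t}\alpha_t^s=\infty$ and $\sum_{s,t}(\alpha_t^s)^2<\infty$.

\medskip\noindent\textbf{Assumption 4} Every $\T_\xi$ is an isometry.

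\medskip
The remaining assumptions are used only for rates. In them, $x$ and $y=R_x(\xi)$ lie in $\Omega$.

\medskip\noindent\textbf{Assumption 5} $\frac1n\sum_i\|\grad f_i(y)-\Gamma_x^y\grad f_i(x)\|^2\le M^2\|\xi\|^2$.

\medskip\noindent\textbf{Assumption 6} $\|\Gamma_x^y\eta-\T_x^y\eta\|\le\theta\|\xi\|\|\eta\|$ for all $\eta\in T_x\Mf$.

\medskip\noindent\textbf{Assumption 7} $f(y)\le f(x)+\langle\grad f(x),\xi\rangle+\frac L2\|\xi\|^2$.

\medskip\noindent\textbf{Assumption 8} $\|\xi\|\le C_1\dist(x,y)$ and $\dist(x,y)\le C_2\|\xi\|$ for small $\xi$. As in \cite{Yang}, results using this assumption are local: the iterates of an epoch are taken to lie within its range.

\medskip
Throughout, $N$ is an upper bound for all the $\|\grad f_i\|$ on $\Omega$.

\section{Riemannian Stochastic Hybrid Gradient Algorithm with Adaptive Parameters}

\noindent\textbf{Algorithm 1} \cite{Yang}. Fix $\tilde\omega^0$, an epoch length $m$, a number $\mu\in(0,1)$, step sizes $\alpha_t^s>0$, and weights $\phi_t^s,\psi_t^s\ge0$ with $\phi_t^s+\psi_t^s\le1$. Inside an epoch we omit the superscript $s$ and write
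\[
g_t=\grad f(\omega_t),\qquad e_t=V_t-g_t .
\]
Epoch $s=1,\dots,S$ starts at $\omega_0=\tilde\omega^{s-1}$, takes the steps $\omega_{t+1}=R_{\omega_t}(-\alpha_tV_t)$ for $0\le t<m$, and ends at $\tilde\omega^s=\omega_m$. The first direction is $V_0=g_0$. For $t\ge1$ put
\[
c_t=\langle\T_{\omega_{t-1}}^{\omega_t}e_{t-1},g_t\rangle,\qquad
\tilde\psi_t=\min\{\psi_t,\ \mu\|g_t\|^2/|c_t|\}\quad(\tilde\psi_t=\psi_t\text{ if }c_t=0),
\]
and
\begin{equation}\label{V}
V_t=\grad f_{I_t}(\omega_t)-\phi_t\T_{\omega_0}^{\omega_t}\bigl(\grad f_{I_t}(\omega_0)-g_0\bigr)
-\tilde\psi_t\T_{\omega_{t-1}}^{\omega_t}\bigl(\grad f_{I_t}(\omega_{t-1})-V_{t-1}\bigr).
\end{equation}
The output $\omega_a$ is $\tilde\omega^S$ (option 1), or a uniform choice among the $\omega_t^s$ with $s\le S$, $t<m$ (option 2).

\medskip
Formula \eqref{V} is the combination of the R-SVRG, R-SRG and R-SGD directions with weights $\phi_t$, $\tilde\psi_t$ and $1-\phi_t-\tilde\psi_t$.

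\begin{lemma}\label{dir}
Under Assumptions 1.a, 2 and 4, $\|V_t\|\le4mN$ and $\E[\langle V_t,g_t\rangle\mid\F_t]\ge(1-\mu)\|g_t\|^2$.
\end{lemma}

\begin{proof}
Both claims hold for $t=0$, where $e_0=0$. For $t\ge1$, subtracting $g_t$ from \eqref{V} gives
\begin{equation}\label{err}
e_t=\tilde\psi_t\T_{\omega_{t-1}}^{\omega_t}e_{t-1}+d_t,\qquad
d_t:=\delta_t(\omega_t)-\phi_t\T_{\omega_0}^{\omega_t}\delta_t(\omega_0)-\tilde\psi_t\T_{\omega_{t-1}}^{\omega_t}\delta_t(\omega_{t-1}).
\end{equation}
Since $\|\delta_t\|\le2N$ on $\Omega$, we have $\|d_t\|\le4N$. Hence $\|e_t\|\le4tN$ and $\|V_t\|\le4mN$. The weights and points in \eqref{err} are $\F_t$-measurable, so $\E[d_t\mid\F_t]=0$. Therefore $\E[\langle e_t,g_t\rangle\mid\F_t]=\tilde\psi_tc_t\ge-\mu\|g_t\|^2$.
\end{proof}

\subsection{Step size is reduced}\label{reduced}

Number all steps consecutively by $k=m(s-1)+t$. The subscripts $k$ and $l$ always refer to this numbering. Put $x_k=\omega_t^s$ and $u_k=\|\grad f(x_k)\|^2$.

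\begin{theorem}\label{main}
Under Assumptions 1.b and 2--4, the iterates of Algorithm 1 satisfy
\begin{equation}\label{sup}
\lim_{k\to\infty}\E\Bigl[\sup_{l\ge k}\|\grad f(x_l)\|^4\Bigr]=0 .
\end{equation}
In particular, $\grad f(x_k)\to0$ in mean square and almost surely. Moreover, $f(x_k)$ has a finite limit almost surely.
\end{theorem}

\begin{proof}
By Lemma \ref{dir}, the segments from $(x_k,0)$ to $(x_k,-\alpha_kV_k)$ lie in the compact set
\[
\{(x,\xi)\in T\Mf:\ x\in\Omega,\ \|\xi\|\le4mN\max\nolimits_k\alpha_k\}.
\]
The function $f\circ R$ is $C^2$ and $\|\grad f\|^2\circ R$ is $C^1$. Taylor's formula and the mean value theorem thus give a deterministic constant $B$ with
\begin{equation}\label{taylor}
f(x_{k+1})\le f(x_k)-\alpha_k\langle V_k,g_k\rangle+B\alpha_k^2,\qquad |u_{k+1}-u_k|\le B\alpha_k .
\end{equation}
The first inequality and Lemma \ref{dir} yield
\begin{equation}\label{descent}
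\E[f(x_{k+1})\mid\F_k]\le f(x_k)-(1-\mu)\alpha_ku_k+B\alpha_k^2 .
\end{equation}
Take expectations and sum. As $f$ is bounded on $\Omega$ and $\sum\alpha_k^2<\infty$,
\begin{equation}\label{sum}
\E\sum_k\alpha_ku_k<\infty .
\end{equation}
Since $\sum\alpha_k=\infty$, almost every path has a subsequence along which $u_l\to0$. By \eqref{taylor},
\[
u_l^2-u_{l+1}^2\le2u_l(u_l-u_{l+1})\le2B\alpha_lu_l .
\]
Sum from $l=k$, and let the endpoint tend to infinity along that subsequence. Almost surely,
\begin{equation}\label{tail}
u_k^2\le2B\sum_{l\ge k}\alpha_lu_l\qquad\text{for all }k .
\end{equation}
The right side decreases in $k$, so it also bounds $\sup_{l\ge k}u_l^2$. By \eqref{sum} it tends to zero almost surely and in expectation. Together with $\E u_k\le(\E u_k^2)^{1/2}$, this proves all the claims about the gradient.

Finally, \eqref{descent} shows that $f(x_k)+B\sum_{l\ge k}\alpha_l^2$ is a bounded supermartingale. Every bounded supermartingale converges almost surely (Doob's theorem), and hence so does $f(x_k)$.
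\end{proof}

\begin{corollary}
Under the same assumptions, $\E\|\grad f(\omega_a)\|^2\to0$ as $S\to\infty$ for both options.
\end{corollary}

\begin{proof}
This quantity is either a term or a Ces\`aro mean of the null sequence $(\E u_k)$.
\end{proof}

\begin{remark}
The second-order expansion of $u_{k+1}$ in \cite{Yang} produces the term $\langle g_k,\operatorname{Hess}f(x_k)[V_k]\rangle$. It is estimated there by treating $V_k$ as an eigenvector of the Hessian, which it need not be. The adaptive rule controls the bias only in the direction of $g_k$, so it does not supply that estimate either. The proof above never meets this term.
\end{remark}

\subsection{Step size is fixed}

We turn to rates. Put $K=M^2+\theta^2N^2$ and $\Delta=f(\tilde\omega^0)-f(\omega^*)$, and write
\[
U_t=\E\|g_t\|^2,\qquad W_t=\E\|V_t\|^2,\qquad \varepsilon_t=\E\|e_t\|^2,\qquad \|Z\|_t=\E[\|Z\|^2\mid\F_t]^{1/2}.
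\]
From now on $\sum_{s,t}$ runs over the first $S$ epochs and $\omega_a$ is chosen by option 2. In this subsection, $\phi_t$ and $\tilde\psi_t$ in \eqref{V} may be any nonnegative $\F_t$-measurable weights with $\chi_t:=1-\phi_t-\tilde\psi_t\ge0$. We set $\chi_0=0$. The next estimates are standard for recursive estimators; compare \cite{KSM,HG,Yang}.

\begin{lemma}\label{basic}
Let Assumptions 1.a, 2 and 4--7 hold. Then
\begin{gather}
\sum_{s,t}\alpha_tU_t\le2\Delta+\sum_{s,t}\alpha_t\bigl(\varepsilon_t-(1-L\alpha_t)W_t\bigr),\label{A}\\
\varepsilon_t=\E\bigl[\tilde\psi_t^2\|e_{t-1}\|^2\bigr]+\E\|d_t\|^2\le\sum_{j=1}^t\E\|d_j\|^2\qquad(t\ge1).\label{B}
\end{gather}
For $\F_t$-measurable $x$ and $\xi$ such that $x$ and $y=R_x(\xi)$ lie in $\Omega$,
\begin{equation}\label{C}
\|\delta_t(x)\|_t\le N,\qquad \|\delta_t(y)-\T_x^y\delta_t(x)\|_t\le\sqrt{2K}\,\|\xi\| .
\end{equation}
\end{lemma}

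\begin{proof}
For \eqref{A}, insert $2\langle g_t,V_t\rangle=\|g_t\|^2+\|V_t\|^2-\|e_t\|^2$ into Assumption 7, take expectations and sum. For \eqref{B}, square \eqref{err} and use $\E[d_t\mid\F_t]=0$, $\tilde\psi_t\le1$ and $e_0=0$.

The centred batch mean of vectors $z_1,\dots,z_n$ has second moment at most $\frac1n\sum\|z_i\|^2$. For $z_i=\grad f_i(x)$ this is at most $N^2$. For $z_i=\grad f_i(y)-\T_x^y\grad f_i(x)$ it is at most $2K\|\xi\|^2$, by Assumptions 5 and 6. This gives \eqref{C}.
\end{proof}

\begin{theorem}\label{fixed}
Let Assumptions 1.a, 2 and 4--8 hold, and let $\alpha_t^s\equiv\alpha\le2/(L+\sqrt{L^2+4\nu})$ with $\nu=2m^3KC_1^2C_2^2$. Then
\[
\E\|\grad f(\omega_a)\|^2\le\frac{2\Delta}{mS\alpha}+\frac{2N^2}{S}\sum_{s,t}\E[(\chi_t^s)^2].
\]
\end{theorem}

\begin{proof}
Assumption 8 gives $C:=C_1C_2\ge1$ and $\|R_{\omega_0}^{-1}(\omega_t)\|\le C\alpha\sum_{j<t}\|V_j\|$. Write
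\[
d_t=\phi_t\bigl(\delta_t(\omega_t)-\T_{\omega_0}^{\omega_t}\delta_t(\omega_0)\bigr)
+\tilde\psi_t\bigl(\delta_t(\omega_t)-\T_{\omega_{t-1}}^{\omega_t}\delta_t(\omega_{t-1})\bigr)+\chi_t\delta_t(\omega_t).
\]
By \eqref{C}, $\|d_t\|_t\le\sqrt{2K}\,C\alpha\sum_{j<t}\|V_j\|+\chi_tN$. Hence $\E\|d_t\|^2\le4KC^2\alpha^2t\sum_{j<m}W_j+2N^2\E[\chi_t^2]$. By \eqref{B}, each epoch satisfies
\[
\sum_t\varepsilon_t\le m\sum_{t=1}^{m-1}\E\|d_t\|^2\le\nu\alpha^2\sum_tW_t+2mN^2\sum_t\E[\chi_t^2].
\]
The condition on $\alpha$ says that $\nu\alpha^2\le1-L\alpha$. Substitute in \eqref{A} and divide by $mS\alpha$.
\end{proof}

For Algorithm 1 with $\phi_t^s=\phi^s$ we have $\chi_t^s\le1-\phi^s$, so the last term is at most $\frac{2mN^2}{S}\sum_s(1-\phi^s)^2$. This implies \cite[Theorem 3]{Yang}, where $\nu$ is twice as large.

\subsection{Special cases}

If only the R-SVRG and R-SRG directions are used, then $\phi_t=1-\tilde\psi_t$ and $\chi_t=0$. The bound becomes $2\Delta/(mS\alpha)$, which implies \cite[Theorem 4]{Yang} without its summability condition on $\psi_t^s$. For the exponential map and parallel transport, take $\theta=0$ and $C_1=C_2=1$ to obtain \cite[Corollary 2]{Yang}.

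\section{Riemannian Stochastic Hybrid Gradient Algorithm with Time-Varying Parameters}

\noindent\textbf{Algorithm 2} \cite{Yang}. Run Algorithm 1 with the deterministic weights $\tilde\psi_t^s=\psi_t^s$.

\medskip
Identity \eqref{err} and the bounds $\|e_t\|,\|V_t\|\le4mN$ remain valid, since their proof did not use the adaptive rule.

\subsection{Step size is reduced}

The next result includes pure R-SRG, for which $\phi_t^s=0$ and $\psi_t^s=1$.

\begin{theorem}\label{noclip}
Under Assumptions 1.b and 2--4, the iterates of Algorithm 2 also satisfy \eqref{sup}.
\end{theorem}

\begin{proof}
Only \eqref{sum} needs a new proof. Let $b_t=\E\langle e_t,g_t\rangle$. Then $b_0=0$, and $b_t=\psi_t\E c_t$ by \eqref{err}. The function $(x,\xi,\eta)\mapsto\langle\T_\xi\eta,\grad f(R_x(\xi))\rangle$ is $C^1$ and equals $\langle\eta,\grad f(x)\rangle$ at $\xi=0$. By compactness, $|c_t-\langle e_{t-1},g_{t-1}\rangle|\le B'\alpha_{t-1}$ for a constant $B'$. So $|b_t|\le|b_{t-1}|+B'\alpha_{t-1}$, and in each epoch
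\[
\sum_t\alpha_t|b_t|\le B'\Bigl(\sum_t\alpha_t\Bigr)^2\le B'm\sum_t\alpha_t^2 .
\]
Since $\E\langle V_k,g_k\rangle=\E u_k+b_k$, taking expectations and summing the first inequality of \eqref{taylor} gives \eqref{sum}.
\end{proof}

We now use the schedules of \cite[Theorem 5]{Yang}. Let $\gamma>1$, let $\kappa$ be the least positive integer with $\kappa^\gamma\ge\kappa+1$, and put $r_t=t+s+\kappa+2$. Set
\begin{equation}\label{sched}
\alpha_t=C_\alpha r_t^{-P},\qquad 1-\psi_{t+1}=a_t:=C_\psi r_t^{-Q},\qquad \phi_{t+1}=C_\phi r_t^{-Q'},
\end{equation}
where $0<P,Q<1$, $Q'\ge Q$ and $C_\phi\le C_\psi$.

\begin{theorem}\label{rate}
Let Assumptions 1.a, 2 and 4--7 hold, and run Algorithm 2 with \eqref{sched}.

\textup{(i)} We have $\E\|\grad f(\omega_a)\|^2=\bigO\bigl(S^{P-1}\sum_{s\le S}s^{-P-2Q}\bigr)$. This is $\bigO(S^{-2(Q-P)})$ if $2Q-P\le1$.

\textup{(ii)} If $\max\{\frac{\gamma Q-1}{\gamma-1},\frac Q2\}\le P\le Q$, $\beta>4$, $C_\alpha\le1/L$ and $C_\psi\ge P+6\beta KC_\alpha^2$, then
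\[
\E\|\grad f(\omega_a)\|^2\le\frac{2(\beta-2)}{\beta-4}\cdot\frac{(m+S+\kappa+1)^P}{mSC_\alpha}
\Bigl(\Delta+\frac{N^2C_\psi^2}{(\beta-2)KC_\alpha}\sum_{s,t}r_t^{P-2Q}\Bigr).
\]
\end{theorem}

\begin{proof}
With $\delta=\delta_{t+1}$, regroup the noise as
\[
d_{t+1}=\psi_{t+1}\bigl(\delta(\omega_{t+1})-\T_{\omega_t}^{\omega_{t+1}}\delta(\omega_t)\bigr)+a_t\delta(\omega_{t+1})-\phi_{t+1}\T_{\omega_0}^{\omega_{t+1}}\delta(\omega_0).
\]
Since $\phi_{t+1}\le a_t$, \eqref{C} gives $\|d_{t+1}\|_{t+1}\le\sqrt{2K}\,\alpha_t\|V_t\|+2Na_t$. Thus
\begin{equation}\label{D}
\E\|d_{t+1}\|^2\le4K\alpha_t^2W_t+8N^2a_t^2 .
\end{equation}

(i) Both $\alpha_t$ and $a_t$ decrease in $t$. By \eqref{B} and \eqref{D}, epoch $s$ satisfies
\[
\sum_t\alpha_t\varepsilon_t\le4Km\alpha_0^2\sum_t\alpha_tW_t+8N^2m^2\alpha_0a_0^2 .
\]
For all large $s$ we have $4Km\alpha_0^2\le1-L\alpha_0$, so the contribution of epoch $s$ to the right side of \eqref{A} is at most $\bigO(s^{-P-2Q})$. The smallest step size in the first $S$ epochs is $\alpha_{\min}=C_\alpha(m+S+\kappa+1)^{-P}$. Dividing \eqref{A} by $mS\alpha_{\min}$ gives the first claim. That bound is $\bigO(S^{P-1}+S^{-2Q}\log S)$, which gives the second.

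(ii) Let $r=r_t$. From $r-1\ge\kappa$ we get $r\le(r-1)^\gamma$. Also $0\le\gamma(Q-P)\le1-P$, so $r^{Q-P}\le(r-1)^{1-P}$. By concavity, $r^P-(r-1)^P\le P(r-1)^{P-1}\le Pr^{P-Q}$. Define $\alpha_{-1}$ by \eqref{sched}. Using $Q\le2P$ in the last step, we obtain
\[
\frac{1-a_t}{\alpha_t}-\frac1{\alpha_{t-1}}\le\frac{P-C_\psi}{C_\alpha}\,r^{P-Q}\le-6\beta K\alpha_t .
\]
By \eqref{B}, \eqref{D} and $W_t\le2U_t+2\varepsilon_t$,
\[
\varepsilon_{t+1}\le(1-a_t)\varepsilon_t+8K\alpha_t^2(U_t+\varepsilon_t)+8N^2a_t^2 .
\]
With the convention $\varepsilon_m=0$ this also holds for $t=m-1$, because the right side is nonnegative. The last two displays give
\[
\frac{\varepsilon_{t+1}}{\alpha_t}-\frac{\varepsilon_t}{\alpha_{t-1}}\le-(6\beta-8)K\alpha_t\varepsilon_t+8K\alpha_tU_t+\frac{8N^2a_t^2}{\alpha_t}.
\]
The left side sums to zero over each epoch, and $8/(6\beta-8)\le2/(\beta-2)$. Hence \eqref{A} and $L\alpha_t\le1$ yield
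\[
\sum_{s,t}\alpha_tU_t\le2\Delta+\sum_{s,t}\alpha_t\varepsilon_t
\le2\Delta+\frac2{\beta-2}\sum_{s,t}\Bigl(\alpha_tU_t+\frac{N^2a_t^2}{K\alpha_t}\Bigr).
\]
Solve for $\sum_{s,t}\alpha_tU_t$ and divide by $mS\alpha_{\min}$.
\end{proof}

\begin{remark}
Part (ii) is the inequality of \cite[Theorem 5]{Yang} with the nonnegative term involving $\rho^2C_\phi^2$ removed. Its potential $\varepsilon_t/\alpha_{t-1}$ comes from \cite{CO} and is also used in \cite{HG,Yang}.

In \cite{Yang} the order $\bigO(S^{-2(Q-P)})$ is asserted for all the exponents in (ii). Part (i) proves it when $2Q-P\le1$. Appendix \ref{app} shows that it is false when $2Q-P>1$, for instance for $\gamma=3/2$, $P=2/5$, $Q=4/5$. The rate $\bigO(S^{-2/(\gamma+1)})$ stated there can still be reached for every $\gamma>1$, by using (i) with $P=\frac{\gamma-1}{\gamma+1}$ and $Q=\frac12$. These exponents need not satisfy the constraints in (ii).
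\end{remark}

\subsection{Step size is fixed}

Theorem \ref{fixed} applies to Algorithm 2 as it stands. If $\phi_t^s=\phi^s$ and $\psi_t^s=\psi^s$, it gives
\[
\E\|\grad f(\omega_a)\|^2\le\frac{2\Delta}{mS\alpha}+\frac{2mN^2}{S}\sum_s(1-\phi^s-\psi^s)^2 .
\]
This implies \cite[Theorem 6]{Yang}, which has $12mN^2$ in place of $2mN^2$ and the larger value $\nu=6m^2K(C_1^2C_2^2m^2+1)$.

\subsection{Special case}

Suppose in addition that $f$ is $\tau$-gradient dominated, that is, $f-f(\omega^*)\le\tau\|\grad f\|^2$. Take $\phi^s+\psi^s=1$ and $S=\lceil2\tau\gamma/(m\alpha)\rceil$ with $\gamma>1$. Let $z_0=\tilde\omega^0$, and let $z_{q+1}$ be the output of Algorithm 2 started at $z_q$. Put $D_q=\E f(z_q)-f(\omega^*)$ and $G_q=\E\|\grad f(z_q)\|^2$. Theorem \ref{fixed}, applied conditionally on $z_q$, gives
\[
D_{q+1}\le\tau G_{q+1}\le D_q/\gamma\le\tau G_q/\gamma .
\]
Thus $D_q\le\gamma^{-q}D_0$ and $G_q\le\gamma^{-q}G_0$, which is \cite[Theorem 7]{Yang}.

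\section{Conclusions}

Global convergence of R-SHG rests on two facts: $\sum\alpha_ku_k$ has finite expectation, and $u_k$ changes by $\bigO(\alpha_k)$ in one step. Inequality \eqref{tail} turns them into almost sure and mean-square convergence at once. The bias of the estimator matters only for the first fact, where either the adaptive rule or the restart at each epoch controls it. The explicit rate bounds follow from the error recursion \eqref{err} and the descent estimate \eqref{A}.

\appendix
\section{A counterexample for Section 4.1}\label{app}

We show that the hypotheses of \cite[Theorem 5]{Yang} imply no rate $\bigO(S^{-\lambda})$ with $\lambda>1-P$. If $2Q-P>1$, this excludes $\lambda=2(Q-P)$.

Take $\Mf=\mathbb R$, $n=1$, $R_x(\xi)=x+\xi$ and the identity transport, so that Algorithm 2 is gradient descent. Fix $L=M=N=\theta=1$ and any admissible schedule \eqref{sched}. Since $C_\alpha\le1$, we have $\alpha_k<1$ and $\alpha_k\le mk^{-P}$ for $k\ge1$; also $\alpha_0<1$ and $\sum\alpha_k=\infty$.

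Let $h_0=1$ and $h_{k+1}=(1\pm\alpha_k)h_k$, with the signs chosen in stages $j=1,2,\dots$. In stage $j$, use the minus sign until $h_k<2^{-j}$ and $k\ge2^{j^2}$. Then use the plus sign until the first index $k_j$ with $h_{k_j}\ge2^{-j}$. Both phases end because $\sum\alpha_k=\infty$, and $h_{k_j}<2^{1-j}$. Hence $0<h_k\le1$, $h_k\to0$, and
\[
\sum_k\alpha_kh_k=\sum_k|h_{k+1}-h_k|\le1+2\sum_j2^{1-j}<\infty .
\]

The points $x_0=0$, $x_{k+1}=x_k+\alpha_kh_k$ therefore increase to a finite limit $\omega^*$. Define $f'(x_k)=-h_k$ and interpolate linearly. Put $f'(x)=-1$ for $x\le0$ and $f'(x)=x-\omega^*$ for $x\ge\omega^*$. Since $|h_{k+1}-h_k|=x_{k+1}-x_k$, the function $f'$ is $1$-Lipschitz. Its primitive $f$ is minimized at $\omega^*$, and Assumptions 1.a, 2 and 4--8 hold on $\Omega=[-1,\omega^*+1]$ with the constants above. The algorithm started at $0$ generates $(x_k)$.

Let $k=k_j$. For $k\le l\le k+k^P/(2m)$,
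\[
h_l\ge h_k\bigl(1-(l-k)mk^{-P}\bigr)\ge2^{-j-1}.
\]
There are at least $k^P/(2m)$ such indices $l$, all less than $2k$. For $S=2k$ it follows that
\[
\E|f'(\omega_a)|^2=\frac1{mS}\sum_{l<mS}h_l^2\ge\frac{k^{P-1}}{4^{j+2}m^2}=S^{P-1-o(1)}\qquad(j\to\infty),
\]
because $4^j\le k^{2/j}$. This proves the claim.

\end{document}
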